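# Two Orders Without Costs: a 7/5 Lower Bound for Two-Sided Single-Source Unsplittable Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolenko's lower bound $1.28249\ldots$ for cost-preserving single-source unsplittable flows comes from common-point interval systems, which are weighted rounding problems along two orders. In his record instances the cost asks for exactly one terminal more than the arcs can accept. We ask what remains of the obstruction if the cost is replaced by lower bounds on the loads, or is relaxed by a whole terminal.

**Record:** for every $\varepsilon>0$ there is a common-point system, with no costs and with four consecutive integers as demands, in which every unsplittable flow satisfies

$$\max_a |y_a-x_a|\;\ge\;\left(\tfrac75-\varepsilon\right)d_{\max}.$$

The best published bound we know, over all acyclic digraphs, is $9/8$. In particular, the constant $1$ in Knuth's two-way rounding theorem rises to at least $7/5$ for weights arbitrarily close to equal.

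**Structure:** under Nikolenko's rank cost, three demand values force overload arbitrarily close to $\frac{13}{8}d_{\max}$. They force nearly $\frac98d_{\max}$ even when one terminal is forgiven. This refutes his conjectured class supremum $4/3$, his multi-star identity, and his conjectured frontier for deletion stars.

**Upper bounds:** on common-point systems with the rank cost, Goemans' bound holds for a set of demand values if and only if any two of them differ by a factor of at least $2$.

## 1 Introduction

In the *single-source unsplittable flow* problem we are given an acyclic digraph and a fractional flow $\mathbf x$ that sends $d_i$ units from a source to each of $k$ terminals. A *routing* serves each terminal along one path, and $\mathbf y$ denotes its vector of arc loads. By the theorem of Dinitz, Garg and Goemans [3], some routing has $y_a\le x_a+d_{\max}$ on all arcs.

Two strengthenings were conjectured, and both were disproved in 2026. Goemans asked in addition that the cost not increase. Rybin [12] found a counterexample, and Nikolenko [11] showed that overload $1.28249\ldots\cdot d_{\max}$ can be necessary. Morell and Skutella [9] asked, without costs, for $|y_a-x_a|\le d_{\max}$. Bérczi, Liu, Reis and Tarnawski [2] showed that the constant here is at least $9/8$.

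The instances of [11] are *common-point interval systems*. Each terminal takes an early or a late path, the shared arcs measure weighted prefixes of two orders, and the cost counts the early terminals. The obstruction found there is only one terminal deep. Each record examined in [11, Proposition D.1] has a cost-good routing whose overload drops to at most $d_{\max}$ when a single terminal is moved to its early path. The upper-bound methods of [11] point the same way: they either refund one terminal or round within $\pm d_{\max}$. This suggests a question.

> *Is the last terminal demanded by the cost the only reason why two weighted orders are hard to round?*

The answer is no. We prove four results.

**Lower bounds**

**1. A recovery rule.** Section 4 turns a weighted graph drawn on a line, which we call a *template*, into a common-point system. In every routing, the error somewhere on each large component of the graph exceeds the component's average by nearly a full demand (Theorem 4.2). Lower bounds thus reduce to statements about averages.

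**2. The bound $7/5$ without costs.** Section 5 builds a template whose averages are quantized at three nested scales. Together with the recovery rule, the scales contribute

$$1+\tfrac14+\tfrac1{10}+\tfrac1{20}=\tfrac75\qquad\text{(Theorem 5.1).}$$

**3. One terminal is not enough.** Section 6 uses a template with two scales and the rank cost. It gives the bound $13/8$, and the bound $9/8$ after one terminal is refunded, either whole or in fractions (Theorem 6.1). Conjecture 1.1 of [11] and the statements proposed in its Open Problems 10.2 and 10.3 are therefore false.

**Upper bounds**

**4. The demand sets on which Goemans' bound survives.** For common-point systems with the rank cost, these are exactly the sets with all ratios at least $2$. No divisibility is needed. Also, three demand values are necessary to pass $3/2$ (Theorem 7.2).

| Quantity | Earlier lower bound | Here | Demand values |
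|---|---|---|---|
| two-sided error, no costs | $9/8$ [2] | $7/5$ | 4 |
| overload under the rank cost | $1.28249\ldots$ [11] | $13/8$ | 3 |
| deletion-star residual | $1/2$ [11] | $9/8$ | 3 |

*Table 1: Lower bounds on suprema, in units of $d_{\max}$. All new bounds are limits along common-point systems.*

We do not determine these suprema, nor whether they are finite.

**Verification.** All proofs are by hand and use no computation. The instances are explicit but far too large to enumerate.

Sections 2 and 3 give background and definitions, Sections 4–7 prove the four results in order, and Section 8 lists open problems.

## 2 Related work

**Additive rounding of flows.** When the demands form a divisibility chain, costs can be preserved with two-sided error $d_{\max}$ [13, 9]. On planar digraphs, error $d_{\max}$ is achievable without costs and $2d_{\max}$ with costs [15]. For general instances, Kumar and Swamy [7] obtain two-sided error $O(\log k)\,d_{\max}$ with costs.

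Swamy, Traub, Vargas Koch and Zenklusen [14] convert a two-sided constant $\alpha$ into a cost-preserving constant $2\alpha$. By Theorem 5.1, this conversion cannot certify a universal constant below $14/5$. Ge, Xie, Li and Li [5] describe all counterexamples on Rybin's graph, and we use one of them in Section 7.

**Two orders.** Knuth [6] proved that with unit weights all prefixes of two orders can be rounded with error below $1$. For one order, arbitrary weights do no harm [8]. Bansal, Rohwedder and Svensson [1] discuss the weighted two-permutation problem and give evidence that it is much harder than the unweighted one. For three orders the discrepancy is unbounded [10].

**Borrowed ingredients.** The class of instances, the rank cost and deletion stars are from [11]. Lemma 3.2 is the connectivity fact behind the periodicity theorem of Fine and Wilf [4]. Accumulating discrepancy over nested scales is familiar from [10], although here the scales come from the demands.

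## 3 Preliminaries

### 3.1 Interval systems and cells

We follow [11, Section 3]. An *interval system* consists of a directed path starting at the source, called the *spine*, and an interval $I_i$ of spine arcs for each terminal $i$. Terminal $i$ is entered by an *early* arc from the first vertex of $I_i$ and by a *late* arc from the last vertex. There are no other arcs. The system is *common-point* if some arc lies in every $I_i$.

The fractional flow sends a *share* $f_i\in[0,1]$ of demand $d_i$ along the late path. A routing is a vector $\mathbf z\in\{0,1\}^k$, where $1$ means late. Its *error* on a spine arc $a$ is

$$y_a-x_a=\sum_{i:\,a\in I_i}d_i(z_i-f_i).$$

On the other arcs the error is at most $d_{\max}$ in absolute value. The *overload* is the largest error. In a common-point system, the sets $\{i:a\in I_i\}$ are prefixes of two orders [11, Lemma 3.4].

The *rank* of $\mathbf z$ is $\sum_i z_i$. Under the *rank cost*, each early path costs $1$ in total and each late path is free. A routing is then *cost-good*, meaning no more expensive than $\mathbf x$, exactly when its rank is at least $m=\lceil\sum_i f_i\rceil$.

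A *cell* is a common-point system with the rank cost. Its *critical constant* $C^\star$ is the least overload of a cost-good routing, divided by $d_{\max}$. Conjecture 1.1 of [11] states that $\sup C^\star=4/3$.

### 3.2 Two ways to refund a terminal

Let $\mathcal V^\uparrow$ consist of the routings of overload at most $d_{\max}$, together with all routings obtained from them by making one more terminal late. The *multi-star identity* [11, Open Problem 10.2] asserts that $\mathbf f$ enters the convex hull of $\mathcal V^\uparrow$ exactly at overload level $C^\star$.

Now suppose that $\sum_i f_i$ is an integer. A *deletion star* is a routing $\mathbf z$ of rank $\sum_i f_i+1$ with credits $c_i\ge0$ on its late terminals, where $\sum_i c_i=1$. The *residual* $B$ is the minimum over deletion stars of

$$\max_Q\ \frac1{d_{\max}}\sum_{i\in Q}d_i(z_i-c_i-f_i),$$

where $Q$ ranges over the prefixes of the two orders. Open Problem 10.3 of [11] conjectures that the worst residual is $(q-1)/q$, where $q=k-\sum_i f_i$. In particular, it predicts $B<1$.

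### 3.3 Two elementary facts

**Lemma 3.1 (spreading).** *Let $s_0,\dots,s_{n-1}$ be reals with $s_j\equiv j/n \pmod 1$. Then both $\max_j s_j$ and $\min_j s_j$ are at distance at least $\frac{n-1}{2n}$ from the mean. In particular, they are at least $1-\frac1n$ apart.*

*Proof.* After sorting, consecutive numbers differ by at least $1/n$. ∎

**Lemma 3.2 (two differences).** *Let $a,b$ be coprime positive integers and let $W\ge a+b$. The graph on $\{0,\dots,W-1\}$ that joins numbers differing by $a$ or by $b$ is connected.*

*Proof.* Adding $a$ modulo $a+b$ permutes $\{0,\dots,a+b-1\}$ in a single cycle, and each step is $+a$ or $-b$. Every larger $t$ is joined to $t-a$. ∎

## 4 Templates and the recovery rule

**Definition 4.1 (template).** A *template* is a graph on the points $0,\dots,2U-1$. Each edge $e=(u_e,v_e)$ satisfies $u_e<U\le v_e$ and has a demand $d_e>0$ and an offset $\theta_e\in\mathbb R$. The edge *covers* the points $p$ with $u_e\le p<v_e$.

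A vector $\boldsymbol\xi$ is *admissible* if $\xi_e\in\theta_e+\mathbb Z$ for all $e$. Its *profile* and its *surplus* are

$$X(p)=\sum_{e\text{ covers }p}d_e\xi_e,\qquad R=\sum_e\xi_e .$$

We write $\langle X\rangle_P$ for the average of $X$ over a set $P$ of points.

Fix an integer $h\ge2$ and a spanning tree $F_P$ of each connected component $P$. Define the *gain*

$$g_P=\Big(1-\frac1h\Big)\frac1{|P|}\sum_{e\in F_P}d_e .$$

**Theorem 4.2 (recovery rule).** *For every template and every $h\ge2$ there is a common-point system with the same demand values, whose spine arcs are indexed by pairs $(p,\tau)$ of a point and a time, such that the following holds. Let $\mathbf z$ be any routing, and let $Y(p,\tau)$ be its error on the arc $(p,\tau)$. Then there is an admissible $\boldsymbol\xi$ for which:*

1. *$R=\sum_i(z_i-f_i)$;*
2. *every value $X(p)$ is the error of some spine arc;*
3. *every component $P$ satisfies*

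$$\frac1{|P|}\sum_{p\in P}\max_\tau Y(p,\tau)\ \ge\ \langle X\rangle_P+g_P,\qquad \frac1{|P|}\sum_{p\in P}\min_\tau Y(p,\tau)\ \le\ \langle X\rangle_P-g_P. \tag{1}$$

*Proof. The terminals.* List the edges of all the trees $F_P$ as $e_1,\dots,e_\nu$. Define words by

$$w_0=\text{the empty word},\qquad w_j=w_{j-1}\,(e_j\,w_{j-1})^{h-1}.$$

Give every letter of $w_\nu$ the share $1/h$. Then append every edge $e$ of the template once. Choose the share of this letter in $[0,1)$ so that the shares of all letters $e$ sum to $-\theta_e$ modulo $1$. The $k$ letters of the resulting word are the terminals.

*The spine.* Order the arcs $(p,\tau)$, for $0\le p<2U$ and $0\le\tau\le k$, lexicographically. If the $i$-th letter is $e$, give terminal $i$ the demand $d_e$ and the interval from $(u_e,i)$ to $(v_e,i-1)$, inclusive. Every interval contains the arc $(U,0)$.

Given $\mathbf z$, let $\xi_e$ be the sum of $z_i-f_i$ over all letters $e$. This vector is admissible and satisfies item 1. Two facts follow directly from the shape of the intervals:

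- $Y(p,k)=X(p)$, which is item 2.
- If the $i$-th letter is $e$, then passing from time $i-1$ to time $i$ adds $d_e(z_i-f_i)$ at $u_e$, subtracts it at $v_e$, and changes nothing else.

Write $Y(P,\tau)=\sum_{p\in P}Y(p,\tau)$. This sum can change only at letters with exactly one end in $P$.

*The induction.* A subword occupying letters $\alpha+1,\dots,\beta$ has the time range $\{\alpha,\dots,\beta\}$. Consider a copy of $w_j$ with time range $I$, and a component $P$ of the forest $\{e_1,\dots,e_j\}$. Then $Y(P,\tau)$ has a constant value $Y_P$ on $I$. We claim that

$$\sum_{p\in P}\max_{\tau\in I}Y(p,\tau)\ \ge\ Y_P+\Big(1-\frac1h\Big)\sum_{i\le j,\ e_i\subseteq P}d_{e_i}. \tag{2}$$

For $j=0$ this is trivial. If $e_j$ does not lie in $P$, apply the induction hypothesis to any copy of $w_{j-1}$ inside $w_j$.

Otherwise $P=P'\cup P''$, where $P'\ni u_{e_j}$ and $P''\ni v_{e_j}$ are components of the previous forest. Number the copies of $w_{j-1}$ inside $w_j$ by $s=0,\dots,h-1$. During copy $s$,

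$$Y(P',\tau)=Y'+d_{e_j}\sigma_s,\qquad Y(P'',\tau)=Y''-d_{e_j}\sigma_s .$$

Here $Y'+Y''=Y_P$, and $\sigma_s$ is a sum of $s$ terms $z_i-1/h$. Thus $\sigma_s\equiv -s/h\pmod 1$, and Lemma 3.1 gives $\max_s\sigma_s-\min_s\sigma_s\ge1-1/h$. Apply the induction hypothesis to $P'$ in a copy where $\sigma_s$ is largest, and to $P''$ in a copy where it is smallest. The two inequalities add up to (2).

For a component $P$ of the template, $Y(P,\tau)$ never changes, so it equals $\sum_{p\in P}X(p)$. Hence (2) with $j=\nu$ gives the first inequality in (1). The second follows by exchanging maxima and minima. ∎

If $h$ and $P$ are large and the demands are nearly equal, then $g_P$ is nearly $d_{\max}$. It remains to keep the averages away from zero. The basic device is to make the length of each edge inversely proportional to its demand.

**Example 4.3 (one scale).** Let $U=b\ge2$. Take the edges $(t,t+b)$ for $0\le t<b$ with demand $b+1$, and the edges $(t,t+b+1)$ for $0\le t<b-1$ with demand $b$. They form a single path, whose gain tends to $b$ as $h\to\infty$.

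For every edge, demand times length equals $b(b+1)$. So the average of $X$ is $(b+1)R/2$, and $R$ lies in a fixed coset of $\mathbb Z$. The average therefore moves in steps of $d_{\max}/2$, however large the component is.

## 5 The cost-free record

**Theorem 5.1.** *Let $n$ be a positive integer coprime to $6$, and put $N=5n^2+1$. There is a common-point system with demands $N-2,\,N-1,\,N,\,N+1$ in which every routing has an arc with*

$$|y_a-x_a|\ \ge\ \Big(\frac75-O\Big(\frac1n\Big)\Big)d_{\max}.$$

All implied constants in this section are absolute.

### 5.1 The template

Put

$$J=\frac{N-2}4,\qquad W=2(N+1),\qquad \ell=JW=\frac{(N+1)(N-2)}2,\qquad U=(N-1)\ell .$$

Since $n$ is coprime to $6$, the number $J$ is an integer and $3\mid N$.

*Segments and windows.* Cut the left half $[0,U)$ and the right half $[U,2U)$ into $N-1=5n^2$ *segments* of $\ell$ points each, numbered from $0$ in each half. A point has a *position* $t\in\{0,\dots,\ell-1\}$ in its segment. Cut the positions into $J$ *windows* of $W$ consecutive values, numbered from $0$.

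*Blocks.* For each $g=0,\dots,n^2-1$, form two *blocks* of five segments:

| kind | left segments | right segments |
|---|---|---|
| first | $5g,\ 5g+1$ | $5g,\ 5g+1,\ 5g+2$ |
| second | $5g+2,\ 5g+3,\ 5g+4$ | $5g+3,\ 5g+4$ |

The blocks partition the points, and they occur in the same order in both halves. Let $P_{\beta,j}$ be the set of points of block $\beta$ whose position lies in window $j$. It has $5W$ points.

*Edges.* An edge of *type* $r\in\{-1,0,1,2\}$ has demand $d_r=N-r$. It joins position $t$ of left segment $c$ to position $t+\delta_r$ of right segment $c+r$, where

$$\delta_{-1}=N-2,\qquad \delta_0=\delta_1=0,\qquad \delta_2=N+1 .$$

We include every such edge whose ends lie in the same set $P_{\beta,j}$. Its length is $U+r\ell+\delta_r$, and

$$d_r\delta_r=r(r-1)\ell,\qquad d_r\,(U+r\ell+\delta_r)=NU. \tag{3}$$

The first identity is checked type by type. The second follows from it, because $(N-r)(N-1+r)=N(N-1)-r(r-1)$.

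*Components.* The components are exactly the sets $P_{\beta,j}$. Indeed, for each position, the edges of types $0$ and $1$ form a path through the five points of a block at that position. Every block also has a left–right pair of segments with difference $2$, and one with difference $-1$. The corresponding edges join any two positions of a window that differ by $N+1$ or by $N-2$. These two numbers are coprime because $3\mid N$, so Lemma 3.2 applies.

*Offsets.* Summing over the edges of a block or of a component, define

$$R_\beta=\sum_{e\subseteq\beta}\xi_e,\qquad S_\beta=\sum_{e\subseteq\beta}r_e\xi_e,\qquad A_{\beta,j}=\sum_{e\subseteq P_{\beta,j},\ r_e\in\{-1,2\}}\xi_e ,$$

where $r_e$ is the type of $e$. We choose the offsets so that every admissible $\boldsymbol\xi$ satisfies

$$A_{\beta,j}\equiv\frac jJ,\qquad S_\beta\equiv\frac gn,\qquad R_\beta\equiv\frac1{4n^2}\pmod 1, \tag{4}$$

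where $g$ is the index of the block $\beta$.

To do so, start with all offsets zero. Fix the first congruence with one edge of type $2$ in each component. Then fix the second with one edge of type $1$ in each block, and the third with one edge of type $0$ in each block. No step disturbs an earlier one. There are $2n^2$ blocks, so $R\equiv\frac12\pmod 1$.

### 5.2 Three scales

**Lemma 5.2.** *Let $\boldsymbol\xi$ be admissible, and suppose that $|X(p)|\le2N$ for all $p$. Then there are components $P$ and $P'$ with*

$$\langle X\rangle_P\ge\frac{NR}2+\frac{3N}{20}-O(n),\qquad \langle X\rangle_{P'}\le\frac{NR}2-\frac{3N}{20}+O(n).$$

*Proof.* We find $P$. The argument for $P'$ uses the other side of Lemma 3.1.

*Step 1: the whole line.* By (3), the sum of $X$ over all $2U$ points is $NUR$. So the global average is $NR/2$.

*Step 2: some block exceeds the global average by $N/10-O(n)$.* Put

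$$T_\beta=\sum_{e\subseteq\beta}d_e\xi_e=NR_\beta-S_\beta,\qquad T=\sum_\beta T_\beta .$$

We count the points of a block $\beta$ that an edge covers.

- An edge of an earlier block covers exactly the left segments of $\beta$.
- An edge of a later block covers exactly the right segments of $\beta$.
- For both kinds of block, $U-2\ell$ points lie between the left and the right segments. So an edge of $\beta$ of type $r$ covers $(U+r\ell+\delta_r)-(U-2\ell)$ points of $\beta$. By (3), this number times $d_r$ equals $rU+2\ell d_r$.

Summing over all edges and dividing by $\ell$, we get

$$5\langle X\rangle_\beta=2T+V_\beta+(N-1)S_\beta, \tag{5}$$

where $V_\beta=\sum_{\gamma>\beta}T_\gamma$ for the first kind and $V_\beta=\sum_{\gamma<\beta}T_\gamma$ for the second.

Both $T$ and $V_\beta$ are values of $X$. We have $T=X(U-1)$. For the first kind, $V_\beta$ is the value at the last point of $\beta$. For the second kind, it is the value just before the first point of $\beta$. Hence (5) and $|X|\le 2N$ give $(N-1)|S_\beta|\le16N$, so $S_\beta=O(1)$. By (4), it follows that

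$$T_\beta\in N\mathbb Z+O(1),\qquad (N-1)S_\beta\in \frac{Ng}n+N\mathbb Z+O(1).$$

Group the blocks into *families* of $n$, according to their kind and the value of $\lfloor g/n\rfloor$. Within a family, two values $V_\beta$ differ by a sum of at most $2n$ terms $T_\gamma$. So within a family, (5) reads

$$5\langle X\rangle_\beta=\text{const}+Ns_\beta+O(n),\qquad s_\beta\equiv g/n\pmod 1 .$$

By Lemma 3.1, the largest block average in a family exceeds the family's average by at least

$$\frac N5\cdot\frac{n-1}{2n}-O(n)=\frac N{10}-O(n).$$

Apply this to a family whose average is at least the global one.

*Step 3: in every block, some component exceeds the block average by $N/20-O(1)$.* Fix $\beta$. An edge covers any segment that contains neither of its ends entirely or not at all.

An edge of $\beta$ from position $t$ to position $t+\delta_r$ covers the positions $\ge t$ in its left segment and the positions $<t+\delta_r$ in its right segment. These two ranges together contain each position once, except that the $\delta_r$ positions in $[t,t+\delta_r)$ occur twice. Those positions lie in the window of the edge.

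So the number of points of $P_{\beta,j}$ that a given edge covers does not depend on $j$, apart from an extra $\delta_r$ when the edge lies in $P_{\beta,j}$. By (3),

$$\langle X\rangle_{P_{\beta,j}}=\text{const}_\beta+\frac{2\ell}{5W}A_{\beta,j}=\text{const}_\beta+\frac{2J}5A_{\beta,j}.$$

By (4) and Lemma 3.1, some $j$ exceeds the block average by at least $(J-1)/5=(N-6)/20$.

Adding the three steps proves the lemma. ∎

*Proof of Theorem 5.1.* Apply Theorem 4.2 to this template with $h=N$. Every component has $10(N+1)$ points and all demands are at least $N-2$, so $g_P\ge N-4$.

Take any routing and its vector $\boldsymbol\xi$. If $|X(p)|>2N$ for some $p$, then some arc has error above $2N$ in absolute value, and we are done. Otherwise Lemma 5.2 applies. Since $R\equiv\frac12\pmod 1$, either $R\ge\frac12$ or $R\le-\frac12$. In the first case, (1) gives an arc with error at least

$$\frac N4+\frac{3N}{20}+N-O(n)=\frac{7N}5-O(n).$$

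In the second case it gives an arc with error at most the negative of this. Finally, $d_{\max}=N+1$ and $N=5n^2+1$. ∎

## 6 One terminal is not enough

Step 2 above used bounds on the errors from both sides. In a cell the errors are bounded only from above, so we use a symmetric template in which all congruences are exact.

**Theorem 6.1.** *For every integer $J\ge2$ there are common-point systems with demands $2J,\,2J+1,\,2J+2$ and the following properties.*

*(a) One of them, with the rank cost, has $C^\star\ge\dfrac{13J-5}{8J+8}$. Hence $\sup C^\star\ge13/8$.*

*(b) In the same cell, every routing of rank at least $m-1$ has overload at least $\dfrac{9J-7}{8J+8}\,d_{\max}$. For $J\ge16$ it follows that $\mathbf f\notin\operatorname{conv}\mathcal V^\uparrow$.*

*(c) Another has an integer share sum and deletion-star residual $B\ge\frac98-O(J^{-1/2})$.*

*Proof. The template.* Put $W=2(J+1)$ and $U=JW$, and cut $\{0,\dots,U-1\}$ into $J$ windows of length $W$. An edge of type $r\in\{-1,0,1\}$ has demand $d_r=2J+1-r$. It joins $t$ to $U+t+\delta_r$, where

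$$\delta_{-1}=-J,\qquad\delta_0=0,\qquad\delta_1=J+1 .$$

Include it whenever $t$ and $t+\delta_r$ lie in the same window. Then

$$d_r\delta_r=rU,\qquad d_r(U+\delta_r)=(2J+1)U .$$

By Lemma 3.2, the components are the sets $P_j$ consisting of window $j$ and its translate by $U$.

An edge of another component covers exactly one of the two halves of $P_j$. An edge of $P_j$ of type $r$ covers $W+\delta_r$ of its points. With $T=\sum_e d_e\xi_e$ and $S_j=\sum_{e\subseteq P_j}r_e\xi_e$, we obtain

$$\langle X\rangle_{P_j}=\frac T2+\frac J2S_j,\qquad \frac1J\sum_j\langle X\rangle_{P_j}=\frac{(2J+1)R}2. \tag{6}$$

Choose offsets on edges of type $1$ so that $S_j\equiv j/J\pmod1$. Then choose the offset of one edge of type $0$ so that $R\equiv-\eta\pmod 1$, for a parameter $\eta\in[0,1)$.

Apply Theorem 4.2 with $h=4J$. Then $g_{P_j}\ge2J-1$ and $\sum_i f_i\equiv\eta\pmod 1$. By (1), (6) and Lemma 3.1, every routing has overload at least

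$$\frac{(2J+1)R}2+\frac{J-1}4+2J-1=\frac{(2J+1)R}2+\frac{9J-5}4. \tag{7}$$

*Parts (a) and (b).* Take $\eta=1/(2J+1)$. A cost-good routing has $R\ge1-\eta$, and a routing of rank at least $m-1$ has $R\ge-\eta$. Substituting into (7) gives both bounds.

For $J\ge16$ the second bound exceeds $d_{\max}$. Every routing of overload at most $d_{\max}$ then has rank at most $m-2$. So every member of $\mathcal V^\uparrow$ has rank at most $m-1<\sum_i f_i$.

*Part (c).* Take $\eta=0$ and any deletion star, so that $R=1$. Let $Z(p,\tau)$ be the sum of $d_ic_i$ over the terminals whose interval contains the arc $(p,\tau)$. Let $M$ be the maximum of $Y-Z$ over the spine, and let $\gamma_j$ be the total credit on the terminals that come from edges of $P_j$.

A terminal from another component uses all arcs over one half of $P_j$ and no arc over the other half. Therefore

$$\frac1{|P_j|}\sum_{p\in P_j}\max_\tau Z(p,\tau)\le\Big(\frac12+\gamma_j\Big)d_{\max}.$$

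Combine this with $Y\le M+Z$, with (1), and with $d_{\max}=2J+2$. We get

$$\mu_j:=M-J+2-\langle X\rangle_{P_j}\ \ge\ -(2J+2)\gamma_j .$$

So the negative $\mu_j$ have total absolute value at most $2J+2$. By (6), any two $\mu_j$ differ by at least $\frac12$. If $s$ of them are negative, then $s(s-1)/4\le2J+2$, so $s=O(\sqrt J)$. The nonnegative ones sum to at least $(J-s)(J-s-1)/4$. Hence the mean of the $\mu_j$ is at least $J/4-O(\sqrt J)$.

By (6), this mean equals $M-2J+\frac32$. Thus $M\ge\frac94J-O(\sqrt J)$. Every spine arc measures a prefix of one of the two orders, so dividing by $d_{\max}$ proves (c). ∎

Lemma 6.2 of [11] turns a residual $B$ into the ceiling $1+B$. By part (c), that argument cannot give a ceiling below $17/8$ on the whole class. In particular, it cannot give the ceiling $2$.

## 7 Ceilings from the demand set

Our constructions use demands that are close to each other. For cells, some closeness is necessary.

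**Lemma 7.1.** *Consider a common-point system in which all demands equal $d$. Let $\rho\in(-1,1)$ be such that $\sum_i f_i+\rho$ is an integer. Then some routing of rank $\sum_i f_i+\rho$ has error at most $d(1+\rho)/2$ on every spine arc.*

*Proof.* Suppose that two terminals with fractional shares satisfy $I_i\subseteq I_j$. Move share from $j$ to $i$ until one of the two is integral. This preserves $\sum_i f_i$ and increases no spine load.

After repeating this, the fractional terminals have pairwise non-nested intervals. Number them in the common order of their left and right endpoints. Since the intervals share an arc, each spine arc meets an initial or a final part of this order.

Put $\theta=(1+\rho)/2$, and round these terminals by

$$z_1+\dots+z_i=\lfloor f_1+\dots+f_i+\theta\rfloor .$$

All initial sums of $z_i-f_i$ lie in $(\theta-1,\theta]$. So does $\rho$, and therefore the total equals $\rho$. Every final sum is then less than $\rho-(\theta-1)=\theta$. ∎

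**Theorem 7.2.** *(a) Let $\mathcal D$ be a set of positive reals. Every cell with demands in $\mathcal D$ has $C^\star\le1$ if and only if any two distinct elements of $\mathcal D$ differ by a factor of at least $2$.*

*(b) Every cell with two demand values has $C^\star<3/2$.*

*Proof.* Only spine arcs need to be considered.

*Sufficiency in (a).* We use induction on the number of demand values in the cell. For one value, apply Lemma 7.1 with $\rho\ge0$. Otherwise let $a>b$ be the two largest values, so that $b\le a/2$. Let $\phi$ be the fractional part of the total share of the terminals of demand $a$.

Suppose first that the other terminals have $\sum(1-f_i)\ge\phi$. Raise their shares by $\phi$ in total, and round them by induction. Round the terminals of demand $a$ by Lemma 7.1 with $\rho=-\phi$. The result is cost-good, and its spine errors are at most

$$b\phi+b+\frac{a(1-\phi)}2\le a .$$

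Otherwise $\phi>0$. Make all the other terminals late, and use $\rho=1-\phi$ for demand $a$. The result is cost-good, and its spine errors are at most $b\phi+a(1-\phi/2)\le a$.

*Necessity in (a).* This is Rybin's family [12, 5]. After scaling, suppose that $1,r\in\mathcal D$ with $\frac12<r<1$. On spine arcs $0,1,2$, take the intervals $[0,1],[0,2],[1,2]$, the demands $(1,r,1)$, and the shares $(1-r,\ 2r-1+\eta,\ 1-r)$ for a small $\eta>0$.

A cost-good routing has at least two late terminals. Each pair of late terminals causes error at least $r(3-2r)-r\eta$ on some arc. This exceeds $1$ when $\eta$ is small.

*Part (b).* Let the values be $a>b$. Round the total share of both classes down, and then round them up instead, one at a time, until the errors satisfy $\rho_a+\rho_b\ge0$. Then $\rho_a,\rho_b\in(-1,1)$ and $\rho_a+\rho_b<1$. By Lemma 7.1, some cost-good routing has spine errors at most

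$$\frac{a+b+(a-b)\rho_a+b(\rho_a+\rho_b)}2<a+\frac b2 . \qquad∎$$

## 8 Discussion and open problems

In our templates, the last terminal demanded by the cost accounts for only one term of the lower bound: the quantization of the global average. The other terms come from relations among the demands. The edge lengths are proportional to $1/(N-r)$, and the successive differences of this sequence supply the scales. The first difference gives the segments, the second gives the windows, and the third connects each window into one component.

**Open Problem 8.1 (weighted two-way rounding).** Determine the best two-sided constant for common-point systems. It is at least $7/5$, and the known upper bound for $k$ terminals is $O(\log k)$ [7].

**Open Problem 8.2 (more scales).** Consider templates with large components and nearly equal demands. How large can $\max_P|\langle X\rangle_P|/d_{\max}$ be forced to be, over admissible vectors with bounded profile? Section 5 gives $2/5$. If no bound exists, then Theorem 4.2 rules out every constant two-sided guarantee.

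**Open Problem 8.3 (size).** The recovery rule uses exponentially many terminals in the size of the template. Is error $(\frac75-\varepsilon)d_{\max}$ forced by a number of terminals polynomial in $1/\varepsilon$?
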